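# The Gibbs reference posterior can fail to exist in Universal Kriging when design coordinates are tied

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs reference posterior is the invariant distribution of a Gibbs sampler on the correlation lengths of a Kriging model. The sufficient conditions given for its existence in Universal Kriging concern almost all design sets. We show that, for the Matérn anisotropic geometric kernel, they cannot be extended to all design sets.

Take any smoothness $\nu$, a polynomial mean of degree $\lfloor\nu\rfloor$, and a grid with at least $\lfloor\nu\rfloor+2$ levels per coordinate. In the plane, the posterior fails to exist for almost all data. In higher dimension, for almost all data, it exists if a certain drift is positive. If the drift is negative, the sampler sends every correlation length to infinity exponentially fast.

For noninteger $\nu$ and any dimension $r\geq3$, we construct design sets on which both behaviors occur, each for an open set of data. For noninteger $\nu$ and large $r$, we also construct models where the sampler escapes, for an open set of data, although the integrated likelihood vanishes polynomially at perfect correlation. For $\nu$ slightly above 1, this already happens in three-dimensional Ordinary Kriging.

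## 1 Introduction

Kriging predicts a function on a domain of $\mathbb R^r$ from its values at $n$ design points by treating it as a Gaussian process. In Universal Kriging, the process is the sum of a stationary process and a mean function taken from a $p$-dimensional space $\mathcal F_p$. An anisotropic kernel has one correlation length $\theta_i$ per coordinate. The mean coefficients and the variance can be integrated out, so an objective Bayesian analysis comes down to choosing a distribution for $\theta$.

For a single correlation length, propriety of the reference posterior was established by Berger, De Oliveira and Sansó (2001) for rough kernels and by Muré (2021) for smooth ones. Paulo (2005) treats certain separable kernels on grids. Gu and De Oliveira (2025) review the subject.

Muré (2019) proposed another approach to several lengths. Each $\theta_i$ receives its reference posterior given the others, and these incompatible conditionals are fed to a random scan Gibbs sampler. The invariant distribution is called the Gibbs reference posterior. Muré (2018) extends the method to Universal Kriging and gives existence conditions for Lebesgue-almost all design sets. His main theorem assumes that the integrated likelihood vanishes at perfect correlation. He suspects that such an assumption is needed. He also conjectures existence for noninteger $\nu>1$ when the design set is large enough and $\mathcal F_p$ contains no polynomial of degree above $\lfloor\nu\rfloor-1$.

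We know of no published example where the Gibbs reference posterior fails to exist. We give such examples, using design sets with points aligned parallel to each axis, as in grids and one-at-a-time designs. Two mechanisms are at work.

The first is related to an observation of Hobert and Casella (1998) and Gelfand and Sahu (1999): proper conditionals of an improper density give a chain that is not positive recurrent. Our planar conditionals become asymptotically of this type near perfect correlation.

The second is caused by incompatibility itself and appears from dimension three. The conditional priors create a drift in the overall scale of the correlation lengths. This drift can have either sign, and it can outweigh the decay of the likelihood.

In Section 2 we state the results. In Section 3 we define the drift, show how it governs existence, and give an asymptotic formula for it. In Section 4 we build design sets on which its sign can be prescribed. The proofs are in the appendices.

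## 2 The Gibbs reference posterior on design sets with tied coordinates

### 2.1 Definition

The setting is the following.

- The design set consists of $n$ distinct points $x^{(1)},\dots,x^{(n)}$ of $\mathbb R^r$, with $r\geq2$.
- The kernel is Matérn anisotropic geometric with smoothness $\nu>0$ (Appendix A). We write $k=\lfloor\nu\rfloor$.
- The $n\times p$ matrix $H$ of the values of a basis of $\mathcal F_p$ has rank $p$. Vectors orthogonal to its columns are called *contrasts*. The columns of $W$ form a basis of the contrasts, and $d=n-p$.

Simple, Ordinary and Affine Kriging correspond to null, constant and affine mean functions respectively.

We use the parameters $\mu_i=1/\theta_i$ and $t_i=\log\mu_i$. Let $\Sigma_t$ be the correlation matrix, and write $\partial_i=\partial/\partial t_i$. For an observation $y$, set
$$
S=W^\top\Sigma_tW,\qquad Q=y^\top WS^{-1}W^\top y,\qquad B_i=S^{-1}\partial_iS,
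$$
$$
L=|S|^{-1/2}Q^{-d/2},\qquad g_i=\Big(\operatorname{Tr}B_i^2-\tfrac1d(\operatorname{Tr}B_i)^2\Big)^{1/2}.\tag{1}
$$
Here $L$ is the integrated likelihood and $g_i$ is the conditional reference prior on $t_i$. The conditional reference posterior is
$$\pi_i(t_i\mid t_{-i})\propto L(t)\,g_i(t),$$
and it does not depend on the choice of $W$.

The Markov kernel $P_y$ draws $i$ uniformly and resamples $t_i$ from $\pi_i$. The Gibbs reference posterior *exists* if $P_y$ has an invariant probability on $\mathbb R^r$.

We say that $P_y$ *escapes* if there is $c>0$ such that, from every starting point, the chain $(t^{(j)})$ almost surely satisfies
$$\limsup_{j\to\infty}\ j^{-1}\max_i t_i^{(j)}\leq-c.$$
All correlation lengths then grow exponentially, and there is no invariant probability.

**Definition 1.** The model is *axial* if, for every $i$, there is a nonzero contrast $c_i$ which is supported on a line parallel to the $i$-th axis and annihilates all polynomials of degree at most $k$. The observation $y$ is *regular* if $c_i^\top y\neq0$ for all $i$. The mean is *complete* if every contrast annihilates all polynomials of degree at most $k$.

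If $\mathcal F_p$ is the space of polynomials of degree at most $k$, the mean is complete. The model is then axial as soon as, for each axis, some parallel line carries $k+2$ design points. In an axial model, every $y$ outside $r$ hyperplanes is regular.

### 2.2 Non-existence

**Theorem 2.** *Let $r=2$ and $\nu>0$. If the model is axial, the mean is complete and $y$ is regular, then the Gibbs reference posterior does not exist.*

In planar Ordinary Kriging with the exponential kernel, a single tie in each coordinate is therefore enough, for almost all $y$. Affine Kriging with $\nu=3/2$ fails in the same way on every planar grid with at least three levels per coordinate.

When the mean is complete, the model has a scale invariant limit at perfect correlation. Section 3 attaches a drift $\gamma(y)$ to this limit.

**Theorem 3.** *Let $r\geq3$ and $\nu>0$. Assume that the model is axial, the mean is complete and $y$ is regular. If $\gamma(y)>0$, the Gibbs reference posterior exists and is unique. If $\gamma(y)<0$, then $P_y$ escapes.*

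The next result shows that existence cannot in general be decided from the model and the design set alone.

**Theorem 4.** *Let $r\geq3$ and let $\nu$ be noninteger. There are axial models with complete polynomial mean and arbitrarily large $n$ such that the Gibbs reference posterior exists for all $y$ in one nonempty open set, while $P_y$ escapes for all $y$ in another.*

Both sets have positive probability under every value of the parameters.

We now recall the two assumptions of Muré (2018).

**Assumption 1.** Every nonzero vector in the span of $H$ has more than $2r$ nonzero entries.

**Assumption 2.** For some $\epsilon>0$, $L=O(\|\mu\|^\epsilon)$ as $\|\mu\|\to0$.

His Theorem 12 asserts that they imply existence for almost all design sets when $\nu>1$ and $n>p+r+2$.

**Theorem 5.** *There are integers $r_0(\nu)$ and numbers $\varepsilon_k>0$ with the following property. Let $\nu$ be noninteger, and assume one of these conditions:*

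1. *$r\geq r_0(\nu)$;*
2. *$r\geq3$, $k\geq1$ and $\nu<k+\varepsilon_k$.*

*Then there are a space $\mathcal F_p$ of polynomials, arbitrarily large design sets in $(0,1)^r$, and for each of them a nonempty open set of observations $y$, such that Assumptions 1 and 2 hold and $P_y$ escapes.*

*In case 1 the polynomials have degree at most $k$, and the model is Simple Kriging if $\nu<1$. In case 2 they have degree at most $k-1$, and the model is Ordinary Kriging if $k=1$ and Affine Kriging if $k=2$.*

Thus "almost all design sets" cannot be replaced by "all design sets" in any of the four existence results of Muré (2018), namely Theorem 12 and Propositions 11, 13 and 14. No lower bound on $n$ repairs this. Case 2 also refutes his conjecture if it is read as a statement about all design sets.

*Remark.* Axial design sets form a Lebesgue-null set. Our results neither use nor contradict statements about almost all design sets.

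## 3 The drift of the sampler near perfect correlation

A *system* is a family of conditional densities $\pi_i(\cdot\mid\tau_{-i})$, $1\leq i\leq r$, on $\mathbb R^r$, together with its random scan sampler. We write
$$\mathbf 1=(1,\dots,1),\qquad \operatorname{osc}\tau=\max\tau-\min\tau,\qquad b(\tau)=\min(0,\tau_1,\dots,\tau_r).$$
The *shape* of $\tau$ is its class in $\mathbb R^r/\mathbb R\mathbf 1$.

### 3.1 Confinement

Ties force each new correlation length to stay comparable to the largest of the others, once the latter is large.

**Definition 6.** A system is *$(C,a)$-confined* if each $\pi_i(\cdot\mid\tau_{-i})$ is positive almost everywhere and, with $m=\min(0,\min_{j\neq i}\tau_j)$,
$$
\pi_i(x\mid\tau_{-i})\leq Ce^{-a|x-m|}\quad(x\in\mathbb R),\qquad
\pi_i(x\mid\tau_{-i})\geq C^{-1}e^{-C|x-m|}\quad(x\leq-C).
$$

**Proposition 7.** *Let the model be axial, let $M_1,\dots,M_r\geq0$, and put $\tau_i=t_i+M_i$. Assume that*
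$$A^{-1}\leq Q\,e^{2\nu b(\tau)}\leq A\quad\text{for all }\tau.\tag{2}$$
*Then the reference conditionals, in the variables $\tau$, are $(C,a)$-confined, where $C,a>0$ depend only on the model and on $A$. If $y$ is regular, (2) holds for some $A$ with all $M_i=0$.*

### 3.2 Drift and existence

**Definition 8.** A system $\pi^0$ is *homogeneous* if its densities are positive, continuous and invariant under translation along $\mathbf 1$, and if $\pi_i^0(x\mid\tau_{-i})\leq Ce^{-a|x-m|}$ for some $C,a>0$, where now $m=\min_{j\neq i}\tau_j$.

**Proposition 9.** *In a homogeneous system, the shape is a Markov chain with a unique invariant probability, under which $\operatorname{osc}\tau$ has an exponential moment. The stationary mean increment of $\tau_i$ in one step is a number $\gamma$ independent of $i$, called the drift. Moreover $(\tau^{(j)}-\tau^{(0)})/j\to\gamma\mathbf 1$ in probability, uniformly over starting points with bounded oscillation.*

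If the mean is complete, we may replace $\Sigma_t$ in (1) by the power-law generalized covariance $\Sigma^0_t$ of Appendix A. For an axial model and regular $y$, this gives a homogeneous system (Appendix C.1). Its drift is the number $\gamma(y)$ of Theorem 3.

**Proposition 10.** *Let $\pi^0$ be homogeneous with drift $\gamma\neq0$, and let $C,a>0$. There is $\eta>0$ with the following property. Let $\pi$ be $(C,a)$-confined, and assume that for some $R\geq0$ and all $i$,*
$$
\|\pi_i(\cdot\mid\tau_{-i})-\pi_i^0(\cdot\mid\tau_{-i})\|_{TV}\leq\eta
\quad\text{whenever }\operatorname{osc}\tau\leq1/\eta\text{ and }\max\tau\leq-R.
$$
*Then the sampler of $\pi$ has a unique invariant probability if $\gamma>0$, and escapes if $\gamma<0$.*

### 3.3 The drift of a concentrated system

The notation $f\lesssim g$ means $f\leq Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

**Proposition 11.** *Let $V$ be a smooth function of the shape $u$, with bounded derivatives of orders one to three. Assume that for some shape $u^*$ and some $c>0$:*

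- *(V1) $V(u)-V(u^*)\asymp\min(\|u-u^*\|,\|u-u^*\|^2)$ and $\|\nabla V(u)\|\asymp\min(1,\|u-u^*\|)$;*
- *(V2) for every $i$, $\partial_i^2V\geq c$ wherever $|\partial_iV|\leq c$.*

*Let $h_{i,N}$ be smooth positive functions such that $\nabla\log h_{i,N}$ depends only on the shape and is bounded, together with its first derivatives, uniformly in $N$. Assume that the conditionals proportional to $e^{-NV}h_{i,N}$ form a homogeneous system, with drift $\gamma_N$. Then, as $N\to\infty$,*
$$
rN\gamma_N\sum_i\partial_i^2V(u^*)=\sum_i\partial_i\log h_{i,N}(u^*)+o(1).\tag{3}
$$

In our examples the right-hand side of (3) is $\kappa+\sum_i\partial_i\log g_i+o(1)$, where $\kappa$ is the order to which the likelihood vanishes at perfect correlation. The sum would be zero if all the $g_i$ were the same function of the shape. It is the contribution of incompatibility.

## 4 Design sets with a prescribed sign of the drift

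Let $\nu$ be noninteger, $r\geq3$ and $q=\lfloor(r-1)/2\rfloor$. Form the *pairs* of coordinates $(2l-1,2l)$ for $1\leq l\leq q$. Let $K\geq2$ be an integer and $N$ a large even integer. Choose sets of *heights* $\Lambda_1,\dots,\Lambda_{r-1}\subset\mathbb R$, with $KN$ elements each, such that:

- the two sets of a pair share exactly $N$ heights, and any other two sets are disjoint;
- $\Lambda_{2l}=-\Lambda_{2l-1}$, and $\Lambda_i=-\Lambda_i$ if $i$ is unpaired.

With $(e_i)$ the canonical basis, the design set is
$$
\{\,je_i+he_r:\ 1\leq i<r,\ j\in\{0,\dots,k+1\},\ h\in\Lambda_i\,\}.\tag{4}
$$
It is a vertical stem with horizontal arms. A shared height carries two perpendicular arms, and every other height carries one. The number of points is $n=Nn_0$, where $n_0=(r-1)(k+2)K-q$.

The monomials $x^\alpha$ of degree at most $k$ which do not vanish on (4) have exponents in
$$\mathcal D=\{ae_i+je_r:\ i<r,\ a,j\in\mathbb N,\ a+j\leq k\}.$$
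Let $\mathcal F_p$ be spanned by the $x^\alpha$ with $\alpha\in\mathcal A$, where $\mathcal A\subset\mathcal D$ is downward closed and invariant under exchanging the coordinates of each pair. Put
$$\kappa=\sum_{\alpha\in\mathcal D\setminus\mathcal A}(\nu-|\alpha|).$$

**Proposition 12.** *For every noninteger $\nu$ there are $K$ and $c_0>0$ such that, for every $r\geq3$, every $\mathcal A$ as above and all sufficiently large even $N$, the model is axial and:*

1. *the Gibbs reference posterior exists for a nonempty open set of observations;*
2. *if $\kappa<c_0q$, then $P_y$ escapes for a nonempty open set of regular observations.*

*For each $k\geq1$, the same $K$ and $c_0$ can be used for all $\nu>k$ close enough to $k$.*

Theorems 4 and 5 follow by choosing $\mathcal A$ (Appendix C.4).

## 5 Conclusion

The restriction to almost all design sets is essential in the existence theory of the Gibbs reference posterior. With a polynomial mean of degree $\lfloor\nu\rfloor$, all sufficiently large planar grids are exceptions. From dimension three, existence can depend on the observed values, and a likelihood that vanishes at perfect correlation does not guarantee it.

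Several cases are not settled here. We treat neither the tensorized kernel nor the case $\gamma(y)=0$ for $r\geq3$. Theorem 5 does not cover Ordinary Kriging with $\nu=5/2$. We have not computed $r_0(\nu)$, $\varepsilon_k$ or the probability of the open sets of observations.

## Appendix A. Matérn kernels

The correlation at lag $x$ is $2^{1-\nu}\Gamma(\nu)^{-1}z^\nu\mathcal K_\nu(z)$, where $z=2\sqrt\nu\,\|\mu x\|$ and $\mu x=(\mu_ix_i)_i$. We use two standard representations.

For $c\in\mathbb R^n$, put $\hat c(\omega)=\sum_ac_ae^{\mathrm i\langle\omega,x^{(a)}\rangle}$. The spectral representation is
$$
c^\top\Sigma_tc'=C_{r,\nu}\int\hat c(\mu\omega)\overline{\hat c'(\mu\omega)}\,(4\nu+\|\omega\|^2)^{-\nu-r/2}d\omega.\tag{5}
$$
Let $\Gamma_i(z)$ have entries $\exp(-z(x_i^{(a)}-x_i^{(a')})^2)$, and let $\circ$ be the entrywise product. The Gaussian mixture representation is
$$
\Sigma_t=\int_0^\infty\Gamma_1(s\mu_1^2)\circ\dots\circ\Gamma_r(s\mu_r^2)\,G(ds),\qquad
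G(ds)=\frac{\nu^\nu}{\Gamma(\nu)}s^{-\nu-1}e^{-\nu/s}ds.\tag{6}
$$

If $c$ annihilates the polynomials of degree at most $k$, then $|\hat c(\omega)|\lesssim\min(1,\|\omega\|)^{k+1}$. On such vectors we define $\Sigma_t^0$ by deleting $4\nu$ in (5), or equivalently $e^{-\nu/s}$ in (6). This form is finite and positive definite. It dominates $\Sigma_t$, and $\Sigma^0_{t+s\mathbf 1}=e^{2\nu s}\Sigma_t^0$.

In the next lemma, $\preceq$ is the order of quadratic forms. The argument for first derivatives in (a) is taken from Appendix C of Muré (2018). The rescaling behind (c) and (d) is a usual device in the study of flat limits; see Barthelmé and Usevich (2021).

**Lemma 13.**

- *(a) For every multi-index $\beta$, $\pm\partial^\beta\Sigma_t\preceq C\Sigma_t$, and likewise for $\Sigma_t^0$. The constant depends only on $\beta,r,\nu$ and is locally bounded in $\nu$.*
- *(b) $\Sigma_{t-s\mathbf 1}\succeq e^{-2\nu s}\Sigma_t$ for $s\geq0$.*
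- *(c) $\Sigma_t\preceq C\Sigma_{t'}$ if $t\leq t'$ coordinatewise. Coordinates equal to $-\infty$ are allowed.*
- *(d) $\pm\partial_i\Sigma_t\preceq C\mu_i^{-2}\Sigma_t$. Also $\pm\partial_i\Sigma_t\preceq C_i\Sigma_t$, where $C_i$ depends only on the set of values of the $i$-th coordinate on the design set.*
- *(e) For some $\epsilon>0$, the form $\Sigma_t^0-\Sigma_t$ and its first derivatives have norm $O(\|\mu\|^{2\nu+\epsilon})$.*

*Proof.* Substitute $\xi=\mu\omega$ in (5). Then $t$ appears only in the weight
$$e^{-\sum_jt_j}\Big(4\nu+\sum_j\xi_j^2e^{-2t_j}\Big)^{-\nu-r/2}.$$
The derivatives of its logarithm are polynomials in the ratios $\omega_j^2/(4\nu+\|\omega\|^2)\in[0,1]$. The same holds without $4\nu$, which proves (a). Replacing $t$ by $t-s\mathbf 1$ multiplies the weight by $e^{-2\nu s}$ and changes $4\nu$ into $4\nu e^{-2s}$, which proves (b).

Deleting $4\nu$ changes the weight and its first derivatives by at most $C\min(1,\|\omega\|^{-2})$ times the new weight. For $0<\epsilon<2k+2-2\nu$, the errors in (e) are thus at most a constant times
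$$\int\min(1,\|\mu\|\|\omega\|)^{2k+2}\|\omega\|^{-2\nu-r-\epsilon}d\omega=C\|\mu\|^{2\nu+\epsilon}.$$

For (c) and (d), consider $\Gamma_i(z)$ with repeated rows and columns removed. Its quadratic form is $\mathbb E|\hat c(\sqrt{2z}Z)|^2$, with $Z$ standard normal. That of $z\Gamma_i'(z)$ has the additional factor $(Z^2-1)/2$ inside the expectation.

Let $d_0,d_1,\dots$ be the Newton divided differences on the values of the coordinate. As $z\to0$, the function $z^{-j/2}\hat d_j(\sqrt{2z}Z)$ tends to $(\mathrm i\sqrt2Z)^j/j!$ and is dominated by its modulus. So in the basis $(z^{-j/2}d_j)$, the form $\Gamma_i(z)$ has a positive definite limit and $z\Gamma_i'(z)$ stays bounded. As $z\to\infty$, $\Gamma_i(z)\to I$ and $z^2\Gamma_i'(z)\to0$.

Hence $\Gamma_i(z)\asymp\operatorname{diag}(\min(1,z)^j)$ in the basis $(d_j)$, and
$$
\Gamma_i(z)\preceq C_i\Gamma_i(z')\quad(0\leq z\leq z'),\qquad
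\pm z\Gamma_i'(z)\preceq C_i\min(1,1/z)\Gamma_i(z).
$$
These inequalities survive the repetition of rows and columns. By the Schur product theorem, they also survive entrywise multiplication by a positive semidefinite matrix. With (6), this proves (c) and the second part of (d).

Write $\Gamma^{(s)}$ for the integrand of (6). We also obtain $\pm\partial_i\Sigma_t\preceq C\mu_i^{-2}\int s^{-1}\Gamma^{(s)}G(ds)$. For $s\leq1$, we have $\Gamma^{(s)}\preceq C\int_1^\infty\Gamma^{(s')}G(ds')\preceq C\Sigma_t$. Since $\int s^{-1}G(ds)<\infty$, the first part of (d) follows. ∎

Parts (b) and (c) give
$$\Sigma_t\succeq c\,e^{2\nu b(t)}I_n.\tag{7}$$

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 7

The variance $\sigma_i(t_i)=c_i^\top\Sigma_tc_i$ is an analytic function of $t_i$ alone, and tends to $\|c_i\|^2$ at $+\infty$. By Lemma 13(e),
$$\sigma_i(t_i)\asymp e^{2\nu\min(t_i,0)},\qquad(\log\sigma_i)'(t_i)\to2\nu\quad(t_i\to-\infty).$$
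By Cauchy–Schwarz, $Q\geq(c_i^\top y)^2/\sigma_i$. Together with (7), this proves the last assertion of the proposition.

The Rayleigh quotient $c^\top\partial_i\Sigma_tc/c^\top\Sigma_tc$ equals $(\log\sigma_i)'$ at $c_i$, and vanishes at $c_j$ for $j\neq i$. Since $g_i^2$ is the sum of the squared deviations of the eigenvalues of $B_i$ from their mean,
$$g_i\geq|(\log\sigma_i)'(t_i)|/\sqrt2.\tag{8}$$
So $g_i$ is positive for almost all $t_i$, and is bounded away from zero for $t_i\leq-C$.

Fix $\tau_{-i}$, and regard $S$, $Q$ and $L$ as functions of $x=\tau_i$. Note that $b(\tau)=\min(x,m)$.

*Case $x\geq m$.* By (2), $Q(x)\asymp Q(m)$. By Lemma 13(c), the eigenvalues of $S(m)^{-1}S(x)$ are bounded away from zero. Testing on $c_i$ shows that the largest is $\gtrsim e^{2\nu(\min(x,M_i)-m)}$. Lemma 13(d) gives $g_i\lesssim e^{-2(x-M_i)_+}$. Therefore
$$L(x)g_i(x)\lesssim L(m)e^{-\min(\nu,2)(x-m)}.$$

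*Case $x\leq m$.* Now $Q(x)\asymp e^{2\nu(m-x)}Q(m)$. By Lemma 13(b,c), all eigenvalues of $S(m)^{-1}S(x)$ are $\gtrsim e^{-2\nu(m-x)}$. Testing on $c_j$, $j\neq i$, shows that the largest is at least 1. As $g_i$ is bounded,
$$L(x)g_i(x)\lesssim L(m)e^{\nu(d-1)(m-x)}e^{-\nu d(m-x)}=L(m)e^{-\nu(m-x)}.$$

Finally, $\partial_i\log L$ is bounded by Lemma 13(a). With (8), this gives $L(x)g_i(x)\gtrsim L(m)e^{-C|x-m|}$ for $x\leq-C$. The normalizing constant is thus of order $L(m)$, and both bounds of Definition 6 follow. ∎

### B.2 Proof of Proposition 9

We begin with an observation valid for confined systems, and for homogeneous systems if $b$ is read as $\min\tau$. At step $j$, write the new value of the updated coordinate as $m+X_j$. Given the past and the chosen index, $X_j$ has uniformly exponential tails.

We have $b\leq m\leq\max\tau$ before the step, and the new value of $b$ is $\min(m,m+X_j)$. The updated coordinate therefore lies at most $|X_j|$ above the new $b$. This gives:

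> **(O)** A step lowers $b$ by at most $|X_j|$ and raises $\max\tau$ by at most $|X_j|$. At the end of a time interval in which every coordinate is updated, $\max\tau-b$ is at most the sum of the $|X_j|$ over that interval.

Consider now a homogeneous system. By (O), $r$ successive updates of the coordinates $1,\dots,r$ bring the shape into a fixed compact set, with probability bounded below. By positivity and continuity, its law after $r$ more steps dominates a fixed nonzero measure. This is Doeblin's condition, so the shape is uniformly ergodic.

In the stationary chain, look back in time until every coordinate has been updated. The length of this interval has a geometric tail, so (O) gives an exponential moment for $\operatorname{osc}\tau$. The increments of $\tau$ are therefore integrable. Their means agree because the differences $\tau_i-\tau_j$ are stationary and integrable.

The ergodic theorem gives the convergence for the stationary chain. Any other shape chain can be coupled with it at a time with a uniformly geometric tail. By (O), the displacements before that time are tight, uniformly over starting points with bounded oscillation. ∎

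### B.3 Proof of Proposition 10

If $\gamma>0$, put $F=b$ and $\mathcal R=\{b\leq-R_1\}$. If $\gamma<0$, put $F=-\max\tau$ and $\mathcal R=\{\max\tau\leq-R_1\}$. The constant $R_1$ will be chosen last. Write $F_j=F(\tau^{(j)})$.

By (O), $F_T-F_0\geq-\sum_{j\leq T}|X_j|$. This sum has second moment at most $C_1T^2$, where $C_1$ depends only on $C$ and $a$. Fix $\epsilon>0$ such that
$$(1-\epsilon)|\gamma|/2-\sqrt{C_1\epsilon}\geq|\gamma|/4.$$
We claim that $T$, $\eta$ and then $R_1$ can be chosen so that
$$\mathbb P_\tau(F_T-F_0\geq|\gamma|T/2)\geq1-\epsilon\qquad(\tau\in\mathcal R).\tag{9}$$

Make the following choices in order, so that each stated event has probability at least $1-\epsilon/5$.

1. Choose $T_0$ and $D_0$ so that all coordinates are updated by time $T_0$ and $\sum_{j\leq T_0}|X_j|\leq D_0$. Then $F_{T_0}\geq F_0-D_0$, and $\max\tau-b\leq D_0$ at time $T_0$.
2. By Proposition 9, choose $T$ so that the homogeneous chain, started with oscillation at most $D_0$, increases $F$ by at least $|\gamma|T/2+D_0$ in $T-T_0$ steps.
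3. Choose $D_1$ so that, for either system, the sum of the $|X_j|$ over $T$ steps is at most $D_1$.

Set $\eta=\min(1/(D_0+2D_1),\ \epsilon/(5T))$, and suppose that the first event occurs.

If $\max\tau^{(T_0)}\leq-R-D_1$, start a homogeneous chain at $\tau^{(T_0)}$. On the third event, it stays in the region where the conditionals are $\eta$-close. A stepwise maximal coupling fails inside this region with probability at most $T\eta$, so (9) follows in this case. When $\gamma<0$ and $R_1\geq R+D_0+D_1$, this is the only case.

Otherwise $\gamma>0$ and $b(\tau^{(T_0)})>-R-D_0-D_1$. On the third event, $F_T-F_0\geq R_1-R-D_0-2D_1$, which exceeds $|\gamma|T/2$ for large $R_1$. This proves (9).

By Cauchy–Schwarz and the choice of $\epsilon$, the variable $\Delta=\min(F_T-F_0,|\gamma|T/2)$ satisfies $\mathbb E_\tau\Delta\geq|\gamma|T/4$ on $\mathcal R$. Let $P$ be the kernel of the sampler.

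*Case $\gamma>0$.* We use Foster's criterion (Meyn and Tweedie, 2009, Theorem 11.3.4). An irreducible kernel has a unique invariant probability if some finite nonnegative function has mean increment at most $-c<0$ outside a small set, while the function and its mean increment are bounded above on that set.

Apply it to $P^T$ and the function $-b$. The kernel is Lebesgue-irreducible because the conditionals are positive almost everywhere. On $\{b>-R_1\}$, the lower bound of Definition 6 shows that $P^T(\tau,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[-C-1,-C]^r$, so this set is small. Hence $P^T$, and therefore $P$, has a unique invariant probability.

*Case $\gamma<0$.* The variable $|\Delta|$ has a uniformly bounded exponential moment. For small $\lambda>0$, we thus have $\mathbb E_\tau e^{-\lambda\Delta}\leq e^{-\lambda|\gamma|T/8}$ on $\mathcal R$. So
$$\exp\big(\lambda\max\tau^{(jT)}+\lambda|\gamma|jT/8\big),$$
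stopped when $\tau^{(jT)}$ leaves $\mathcal R$, is a nonnegative supermartingale.

If $\max\tau^{(0)}\leq-R_1-1$, the exit has probability at most $e^{-\lambda}$. When there is no exit, the supermartingale is almost surely bounded, so
$$\limsup_jj^{-1}\max\tau^{(j)}\leq-|\gamma|/8.\tag{10}$$
The times between multiples of $T$ are covered by (O) and the Borel–Cantelli lemma.

Put $R_2=\max(C,R_1+1)$. From any state, with probability bounded below, $r$ steps update all coordinates and each update lands in $[m-R_2-1,m-R_2]$. The chain is then in $\{\max\tau\leq-R_1-1\}$. So the shift invariant event (10) has probability bounded below over all starting points. By Lévy's zero–one law, it is almost sure. ∎

### B.4 Proof of Proposition 11

Assume $u^*=0$ and $V(0)=0$. Let $J$ be the Hessian of $V$ at $0$; it is positive definite on shapes by (V1). Let $u$ have the stationary law, and let $u^{[i]}$ be the result of updating its $i$-th coordinate. The stationary law is the average of the laws of the $u^{[i]}$.

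*Step 1: a moment bound.* By (V1) and (V2), on each line parallel to $e_i$ the function $V$ has a single critical point $x^*$, and $|\partial_iV|\geq c\min(1,|x-x^*|)$. Let $v_i$ be the minimum of $V$ on the line. Then
$$V-v_i\asymp\min(|x-x^*|,|x-x^*|^2),$$
uniformly over lines. Since $\log h_{i,N}$ is uniformly Lipschitz, $Y_i=N(V(u^{[i]})-v_i)$ has uniformly bounded conditional moments up to order three, for large $N$.

Put $Z=NV(u)$ and $\Delta_i=N(V(u)-v_i)\in[0,Z]$. Since $\partial_i^2V$ is bounded, $\Delta_i\gtrsim N(\partial_iV)^2$. By (V1), $\sum_i\Delta_i\gtrsim\min(N,Z)$. Moreover $NV(u^{[i]})=Z-\Delta_i+Y_i$, so
$$\mathbb E\big[(NV(u^{[i]}))^3\mid u\big]\leq Z^3-Z^2\Delta_i+C(1+Z^2).$$
Average over $i$ and take expectations, which are finite by Proposition 9. Stationarity gives $\mathbb E[Z^2\min(N,Z)]\lesssim1+\mathbb EZ^2$. Hence $\mathbb EZ^2=O(1)$ for large $N$. The same bound holds for each $NV(u^{[i]})$.

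*Step 2: the limiting law.* By Step 1, $\sqrt N\,u$ is tight. At this scale, update $i$ converges in total variation, locally uniformly, to the $i$-th Gibbs update of the centered Gaussian law on shapes with precision $J$.

Every limit law of $\sqrt N\,u$ is thus invariant for the Gaussian sampler. That sampler is irreducible, so the limit is the Gaussian law. Each single Gaussian update preserves this law, so $\sqrt N\,u^{[i]}$ has the same limit.

Put $R_i(u)=\partial_iV(u)-(Ju)_i$. Then $|R_i|\lesssim V$, and $NR_i(\cdot/\sqrt N)$ converges locally uniformly to a quadratic form. By the uniform integrability from Step 1,
$$N\,\mathbb E[R_i(u^{[i]})-R_i(u)]\to0.\tag{11}$$

*Step 3: integration by parts.* Integrating $\partial_i(e^{-NV}h_{i,N})$ along the $i$-th coordinate gives
$$N\,\mathbb E\,\partial_iV(u^{[i]})=\mathbb E\,\partial_i\log h_{i,N}(u^{[i]})=\partial_i\log h_{i,N}(0)+o(1).$$
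Since $V$ depends only on the shape, $\sum_i\partial_iV(u)=0$. Therefore
$$N\sum_i\mathbb E[\partial_iV(u^{[i]})-\partial_iV(u)]=\sum_i\partial_i\log h_{i,N}(0)+o(1).$$
Given that coordinate $i$ is updated, its mean increment is $r\gamma_N$. So the $i$-th expectation on the left equals $J_{ii}\,r\gamma_N+\mathbb E[R_i(u^{[i]})-R_i(u)]$. Now (3) follows from (11). ∎

## Appendix C. Proofs of the non-existence results

We use the following fact twice. Take systems confined with common constants, and translate them by writing $\tau=s\mathbf 1+v$ with $s\to-\infty$. Suppose that their unnormalized densities, multiplied by suitable constants, converge locally uniformly in $v$ to positive continuous functions. The common tail bound then implies that the conditionals converge in total variation, locally uniformly. The limit satisfies the tail bound of Definition 8.

### C.1 Complete mean: proofs of Theorems 2 and 3

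Define $S^0,L^0,g_i^0$ by (1) with $\Sigma^0_t$ in place of $\Sigma_t$. The functions $L^0$ and $g_i^0$ depend only on the shape, and $g_i^0\geq\sqrt2\nu$ as in (8).

Work in a basis where $S^0(t)$ is the identity. Lemma 13(a,e) and (7) give
$$
Lg_i=L^0g_i^0\,\big(1+O(e^{\epsilon\max t+2\nu\operatorname{osc}t})\big)\tag{12}
$$
whenever the exponential is small. By Proposition 7 and the fact above, the functions $L^0g_i^0$ define a homogeneous system $\pi^0$, and the hypothesis of Proposition 10 holds for every $\eta$. This proves Theorem 3.

Now let $r=2$. Suppose that $P_y$ has an invariant probability, with marginals $m_1$ and $m_2$. Invariance gives $m_1=\frac12m_1+\frac12m_2\pi_1$, so $m_1=m_2\pi_1$. Likewise $m_2=m_1\pi_2$. Thus $m_2$ is invariant for the kernel $\Pi=\pi_1\pi_2$ on $\mathbb R$, which draws $t_1$ given $t_2$ and then $t_2'$ given $t_1$. We rule this out with a test function, in the manner of Lamperti (1963).

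Homogeneity gives $\partial_1S^0+\partial_2S^0=2\nu S^0$, so $g_1^0=g_2^0$. Both limiting conditionals therefore come from the same function of $t_1-t_2$. In the limit, $t_1=t_2+U$ and $t_2'=t_1-U'$, where $U$ and $U'$ are independent with the same density. The increment $Y=U-U'$ is symmetric and nondegenerate.

Let $t_2=-z$ with $z$ large, and fix a small $\epsilon'>0$. On $|t_1+z|\leq\epsilon'z$, the error in (12) is exponentially small in $z$. Outside this interval, both $\pi_1$ and $\pi_1^0$ have exponentially small mass. Their total variation distance is thus exponentially small. The same holds for $\pi_2$ and $\pi_2^0$, hence for $\Pi(-z,\cdot)$ and the law of $-z+Y$.

The increments have bounded second moments. By Cauchy–Schwarz, there are $C,\lambda>0$ such that every 1-Lipschitz function $\Phi$ satisfies
$$|\Pi\Phi(-z)-\mathbb E\Phi(-z+Y)|\leq Ce^{-\lambda z}\qquad(z\geq0).\tag{13}$$

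Put $\varphi(x)=x-(1-e^{-\lambda x})/\lambda$ for $x\geq0$, and $\varphi(x)=0$ for $x\leq0$. This function is convex and 1-Lipschitz. Since $\mathbb EY=0$, Taylor's formula gives, for $x\geq0$,
$$
\mathbb E\varphi(x+Y)-\varphi(x)\geq\mathbb E\Big[\mathbf 1_{Y>0}\int_0^Y(Y-s)\lambda e^{-\lambda(x+s)}ds\Big]=c\,e^{-\lambda x},\qquad c>0.
$$
Take $\Phi(t_2)=\varphi(-t_2-R)$, where $R>0$ satisfies $ce^{\lambda R}>C$. By (13) and the symmetry of $Y$, $\Pi\Phi>\Phi$ on $(-\infty,-R]$. Elsewhere $\Pi\Phi>0=\Phi$. So $\Pi\Phi>\Phi$ everywhere.

On the other hand, $\Phi$ depends only on $\min(t_2,0)$. Hence $|\Phi(t_2')-\Phi(t_2)|\leq|X_1|+|X_2|$, which has bounded mean. Apply invariance to $\min(\Phi,j)$ and let $j\to\infty$. Dominated convergence gives $\int(\Pi\Phi-\Phi)\,dm_2=0$, a contradiction. This proves Theorem 2. ∎

### C.2 The limit of the model of Section 4

**Two perpendicular arms.** In the plane, consider the forward differences of order $k+1$ at the origin along the two axes, with unit step. Let $\rho(t_1-t_2)$ be their correlation under $\Sigma_t^0$. Put
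$$\delta=\big(\log(1-\rho^2)\big)'.$$

**Lemma 14.** *For every $\nu>0$, the function $\delta$ is odd, it is bounded together with all its derivatives, and $\delta'$ takes both signs. The bounds are locally uniform, and $\delta'(u)$ is continuous, with respect to positive $\nu\in[k,k+1)$.*

*Proof.* The function $\rho$ is even and $|\rho|<1$. Up to an affine function of $t$, $\log(1-\rho^2)$ is the log-determinant of the $2\times2$ covariance matrix. Lemma 13(a) therefore gives the bounds. Continuity in $\nu$ follows by dominated convergence.

By the mixture representation, $\rho(0)$ is a positive multiple of
$$\int_0^\infty\Big(\sum_{j=0}^{k+1}(-1)^j\tbinom{k+1}je^{-sj^2}\Big)^2s^{-\nu-1}ds>0.$$
In the spectral representation, the two normalized differences have their $L^2$ mass at $\|\omega\|\asymp1/\mu_1$ and $\|\omega\|\asymp1/\mu_2$ respectively. Hence $\rho\to0$ at $\pm\infty$. The function $\log(1-\rho^2)$ is thus bounded and nonconstant, so it is neither convex nor concave. ∎

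**A basis of contrasts.** For $h\in\Lambda_i$ and $1\leq a\leq k+1$, take the forward difference of order $a$ along arm $i$, starting at $he_r$. For $a=0$, take the values on the stem, indexed by $h\in\bigcup_i\Lambda_i$. These functionals form a basis of $\mathbb R^n$.

In each family with $a\leq k$, replace the functionals by divided differences with respect to $h$. We obtain a new basis with three types of elements. Each element $c$ receives a weight $w(c)\in\mathbb R^r$.

| Type | Order along the arm | Divided differences in $h$ | Weight |
|---|---|---|---|
| I | $a\leq k$ | one of each order $j\leq k-a$ | $ae_i+je_r$ |
| II | $a\leq k$ | all consecutive ones of order $k+1-a$ | $ae_i+(\nu-a)e_r$ |
| III | $k+1$ | none | $\nu e_i$ |

Types II and III annihilate the polynomials of degree at most $k$. The type I functional of weight $\alpha$ annihilates $x^\beta$ unless $\beta\geq\alpha$, and does not annihilate $x^\alpha$.

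Since $\mathcal A$ is downward closed, $H$ has rank $p=|\mathcal A|$, and removing the type I functionals with weight in $\mathcal A$ leaves a basis of the contrasts. We use it as $W$. The model is axial: take $c_i$ of type III at an unshared height for $i<r$, and $c_r$ of type II on the stem.

The weights of the basis contrasts add up to $NE+f$, where $E$ and $f$ do not depend on $N$ and
$$
E_1=\dots=E_{r-1}=K\Big(\nu+\frac{k(k+1)}2\Big),\qquad
\sum_iE_i=\nu n_0,\qquad\sum_if_i=-\kappa-\nu p.\tag{14}
$$
The stem alone contributes $\nu((r-1)K-q)$ to $E_r$, so $E_i\geq\nu K$ for all $i$.

**The observations.** Let $y^0$ be a vector on which $c_1,\dots,c_{r-1}$ take nonzero values and all other basis functionals vanish. Let $y^1$ be a nonzero multiple of the vector of values of $x_r^{k+1}$. For large $M$, consider the open ball
$$\mathcal Y_M=\{y^1+e^{-\nu M}(y^0+y'):\ \|y'\|<1/M\}.$$
Its elements are regular. Put $\tau_i=t_i+M$ for $i<r$, $\tau_r=t_r$, and $u_l=\tau_{2l-1}-\tau_{2l}$.

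**Lemma 15.** *Fix the model and $\zeta_1,\dots,\zeta_r>0$. We can choose $y^0$ and $y^1$ so that the following holds. The systems given by $y\in\mathcal Y_M$, for large $M$, are confined in $\tau$ with common constants. As $M\to\infty$ and $\max\tau\to-\infty$ with bounded oscillation, their conditionals converge in total variation, uniformly in $y$, to those of a homogeneous system $L^0g_i^0$. Here*
$$
L^0=e^{-\langle NE+f,\tau\rangle}\prod_{l=1}^q(1-\rho(u_l)^2)^{-N/2}\Big(\sum_i\zeta_ie^{-2\nu\tau_i}\Big)^{-d/2},\tag{15}
$$
*and $g_i^0$ is computed by (1) from $D_\tau\Omega D_\tau$, where $D_\tau=\operatorname{diag}(e^{\langle w(c),\tau\rangle})$.*

*The matrix $\Omega$ is block diagonal by types. Its blocks I and II are constant and positive definite. Up to a constant factor, block III is the identity, except for the entries $\rho(u_l)$ linking the two arms at each shared height of pair $l$.*

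*Proof.* We first check (2) uniformly in $M$. Testing on the $c_i$ gives $Q\gtrsim e^{-2\nu\tau_i}$ for $i<r$, and $Q\gtrsim e^{-2\nu\min(\tau_r,0)}$.

For the upper bound, note that $\sqrt Q$ is a seminorm in $y$. By (7), the part $e^{-\nu M}(y^0+y')$ has seminorm $\lesssim e^{-\nu M-\nu b(t)}\leq e^{-\nu b(\tau)}$. The vector $y^1$ depends only on $x_r$, so it lies in the range of $\Sigma_{(-\infty,\dots,-\infty,0)}$. By Lemma 13(b,c), $y^1y^{1\top}\preceq Ce^{-2\nu\min(t_r,0)}\Sigma_t$. This proves (2), and Proposition 7 gives the confinement.

Now let $\tau=s\mathbf 1+v$ with $v$ fixed, $s\to-\infty$ and $M\to\infty$. We show that $D_t^{-1}SD_t^{-1}\to\Omega$. In (5), a basis functional has transform
$$(e^{\mathrm i\mu_i\omega_i}-1)^a\,\hat d(\mu_r\omega_r),$$
where $d$ here denotes a divided difference or an evaluation. We apply dominated convergence to each type.

- *Type I.* The normalized transform tends to a nonzero multiple of $\omega^{w(c)}$. This is square integrable for the spectral measure because $k<\nu$.
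- *Type II.* Substitute $\omega=\xi/\mu_r$. The weight increases to $\|\xi\|^{-2\nu-r}$, and the normalized transform tends to $(\mathrm i\xi_i)^a\hat d(\xi_r)$. It is dominated by $C\|\xi\|^a\min(1,\|\xi\|)^{k+1-a}$, which is square integrable because $a<\nu<k+1$.
- *Type III.* Substitute $\omega=e^{M-s}\xi$. The normalized transform becomes $e^{-\nu v_i}(\exp(\mathrm ie^{v_i}\xi_i)-1)^{k+1}\exp(\mathrm ihe^{M+v_r}\xi_r)$. At equal heights the last factor cancels, and we obtain the covariance $\Sigma^0$. At different heights the covariance tends to zero, by the Riemann–Lebesgue lemma.

In types I and II the limiting functions are linearly independent, so these blocks are positive definite. The three types have their $L^2$ mass at the frequency scales $1$, $e^{-s}$ and $e^{M-s}$. These scales separate, so the covariances between types tend to zero.

By Lemma 13(a), the first and second derivatives in $v$ of $D_t^{-1}SD_t^{-1}$ are locally bounded. The convergence therefore holds locally uniformly, together with first derivatives. Hence $g_i\to g_i^0$, and $g_i^0>0$ by (8).

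It remains to treat $Q$. Consider the vector $e^{\nu s}D_t^{-1}W^\top y$.

- The contribution of $y'$ is $O(1/M)$, because each weight has nonnegative entries with sum at most $\nu$.
- The contribution of $y^1$ to type I tends to zero, because $k<\nu$. Its only other contribution is a fixed nonzero vector in block II, multiplied by $e^{-\nu v_r}$.
- The contribution of $y^0$ is $(c_i^\top y^0)e^{-\nu v_i}$ at the entry $c_i$, for $i<r$.

The heights of these $c_i$ are unshared. So $e^{2\nu s}Q\to\sum_i\zeta_ie^{-2\nu v_i}$, where the positive $\zeta_i$ can be prescribed by adjusting $y^0$ and $y^1$. This gives (15). The fact stated at the start of Appendix C completes the proof. ∎

### C.3 The sign of the drift: proof of Proposition 12

Write $L^0g_i^0=e^{-NV}h_{i,N}$, where
$$
V=\langle E,\tau\rangle+\frac12\sum_l\log(1-\rho(u_l)^2)+\frac{n_0}2\log\sum_j\zeta_je^{-2\nu\tau_j},
$$
$$
h_{i,N}=e^{-\langle f,\tau\rangle}\Big(\sum_j\zeta_je^{-2\nu\tau_j}\Big)^{p/2}g_i^0.
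$$
By (14), $V$ depends only on the shape, and
$$\sum_i\partial_i\log h_{i,N}=\kappa+\sum_i\partial_i\log g_i^0.\tag{16}$$
Below, the $O(\cdot)$ terms and the threshold for "large $K$" depend only on $\nu$. In particular they do not depend on $r$.

**Step 1: the function $V$.** Put
$$x_i=\nu n_0\,\frac{\zeta_ie^{-2\nu\tau_i}}{\sum_j\zeta_je^{-2\nu\tau_j}}.$$
Then $\partial_iV=E_i+\epsilon_i-x_i$, where $\epsilon_{2l-1}=-\epsilon_{2l}=\delta(u_l)/2$, and $\epsilon_i=0$ for the other indices. The Hessian of $V$ is the form
$$
v\mapsto2\nu\sum_ix_i(v_i-\bar v)^2+\frac12\sum_l\delta'(u_l)(v_{2l-1}-v_{2l})^2,\tag{17}
$$
where $\bar v$ is the mean of the $v_i$ with weights $x_i$.

For large $K$, we have $E_i+\epsilon_i\geq\nu K/2$. Any prescribed shape can therefore be made critical by the choice of $\zeta$. At a critical point, $x_i\geq\nu K/2$, so (17) is positive definite on shapes for large $K$.

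Any critical point satisfies
$$2\nu u_l+\log\frac{2E_1+\delta(u_l)}{2E_1-\delta(u_l)}=\log\frac{\zeta_{2l-1}}{\zeta_{2l}}.$$
For large $K$, the left-hand side is strictly increasing in $u_l$. This determines the $u_l$, then the $x_i$, then the shape. The critical point is thus unique.

As $\operatorname{osc}\tau\to\infty$, $\min_ix_i\to0$, so $\nabla V$ stays away from zero. Also $V-\langle E,\tau-(\min\tau)\mathbf 1\rangle$ is bounded, so $V$ grows linearly. This proves (V1).

If $|\partial_iV|\leq1$, then $x_i=E_i+O(1)$, so both $x_i$ and $\nu n_0-x_i$ exceed $\nu K/2$. By (17),
$$\partial_i^2V=\frac{2x_i(\nu n_0-x_i)}{n_0}+O(1)\geq\frac{\nu^2K}2-O(1).$$
This proves (V2) for large $K$. The derivatives of $V$ are bounded by Lemma 14.

**Step 2: the priors.** Let $B_i$ now refer to $D_\tau\Omega D_\tau$. A constant block of $\Omega$ contributes constants to $\operatorname{Tr}B_i$ and $\operatorname{Tr}B_i^2$. Hence $g_i^0$ is constant if $i$ belongs to no pair, and depends only on $u_l$ if $i$ belongs to pair $l$.

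We treat the pair $(1,2)$; the others are handled in the same way. Put $u=u_1$ and $G_i(u)=(g_i^0)^2/N$. First,
$$2\nu^2(K-1)\leq G_i\leq CK\qquad(i=1,2),\tag{18}$$
where $C$ depends only on $k$.

For the lower bound, the type III functionals at unshared heights of the pair give $B_i$ the eigenvalues $2\nu$ and $0$, each at least $(K-1)N$ times. For the upper bound, argue before passing to the limit. The entries of $\partial_i\Sigma_t$ vanish when both points have $i$-th coordinate zero, so its rank is at most $2(k+1)KN$. By Lemma 13(d), the eigenvalues of $B_i$ are bounded by a constant which depends only on the set $\{0,\dots,k+1\}$.

Let $b_1,b_2$ be the $2\times2$ blocks of $B_1,B_2$ at a shared height. Homogeneity gives $b_1+b_2=2\nu I$, and their traces are $2\nu+\delta$ and $2\nu-\delta$. So
$$\operatorname{Tr}b_1^2-\operatorname{Tr}b_2^2=\operatorname{Tr}\big[(b_1-b_2)(b_1+b_2)\big]=4\nu\delta.$$

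The model is invariant under the isometry which exchanges the coordinates of each pair and changes the sign of $x_r$. The constant contributions for $i=1$ and $i=2$ therefore agree. With $A_N=2(NE_1+f_1)$, we obtain
$$\operatorname{Tr}B_1=A_N+N\delta,\qquad\operatorname{Tr}B_2=A_N-N\delta,\qquad\operatorname{Tr}B_1^2-\operatorname{Tr}B_2^2=4\nu N\delta.$$
Consequently
$$G_1-G_2=4\vartheta_N\delta,\qquad\vartheta_N=\nu-A_N/d\ \longrightarrow\ \nu-2E_1/n_0.\tag{19}$$
Since $n_0\geq(2k+3)K$,
$$\frac{2E_1}{n_0}\leq\frac{2\nu+k(k+1)}{2k+3}\leq\frac{4\nu}5.$$
So $\nu/6\leq\vartheta_N\leq\nu$ for large $N$.

Up to a constant, $G_1$ equals $\operatorname{Tr}b_1^2-(A_N+N\delta)^2/(Nd)$, and similarly for $G_2$. Lemma 13(a), applied in the plane, shows that $G_i'$ and $G_i''$ are $O(1)$ for large $N$. With (18), this verifies the hypotheses of Proposition 11 on $h_{i,N}$. By (18) and (19),
$$
\partial_1\log g_1^0+\partial_2\log g_2^0=\frac12\Big(\frac{G_1'}{G_1}-\frac{G_2'}{G_2}\Big)=\frac{2\vartheta_N\,\delta'(u)}{G_1}+O(K^{-2}).\tag{20}
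$$

**Step 3: choice of the parameters.** By Lemma 14, choose $u_+$ and $u_-$ with $\delta'(u_+)>0>\delta'(u_-)$. At these points, the first term on the right of (20) has absolute value at least a constant times $1/K$. Fix $K$ large. There is then $c_0>0$ such that, for every pair and all large $N$, (20) is at least $c_0$ at $u_+$ and at most $-c_0$ at $u_-$.

The numbers $K$ and $c_0$ depend only on $\nu$. For $\nu$ near an integer $k\geq1$, choose $u_\pm$ at $\nu=k$. Lemma 14 shows that the same $K$ and $c_0$ work on a right neighborhood of $k$.

Choose $\zeta$ so that the critical shape has all $u_l=u_+$. There (16) is at least $\kappa+c_0q>0$, so Proposition 11 gives $\gamma_N>0$ for large $N$. If instead all $u_l=u_-$, then (16) is at most $\kappa-c_0q$. When $\kappa<c_0q$, we get $\gamma_N<0$ for large $N$.

In either case, fix $N$. Lemma 15 provides confinement constants $(C,a)$ independent of $M$, and Proposition 10 then provides $\eta$. By Lemma 15 again, for large $M$ and $R$ the hypothesis of Proposition 10 holds for every $y\in\mathcal Y_M$. This gives existence in the first case and escape in the second. ∎

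### C.4 Proofs of Theorems 4 and 5

For Theorem 4, take $\mathcal A=\mathcal D$. The mean is complete and $\kappa=0$, so both parts of Proposition 12 apply.

For case 1 of Theorem 5, take $\mathcal A=\mathcal D\setminus\{ke_r\}$, which is empty if $k=0$. Then $\kappa=\nu-k<1$, so $\kappa<c_0q$ for all large $r$.

For case 2, take $\mathcal A=\{\alpha\in\mathcal D:|\alpha|\leq k-1\}$. This gives the constant functions if $k=1$ and the affine functions if $k=2$. Since $r-1\leq3q$,
$$\kappa=(\nu-k)\big((r-1)k+1\big)\leq3(k+1)(\nu-k)\,q.$$
Thus $\kappa<c_0q$ for all $r\geq3$, once $\nu-k$ is below some $\varepsilon_k>0$.

In both cases, Proposition 12 shows that $P_y$ escapes for a nonempty open set of regular $y$. It remains to check the two assumptions.

Suppose that a polynomial of $\mathcal F_p$ is nonzero at a design point. It has at most $k$ zeros on the vertical line through that point, and this line carries at least $KN$ design points. So Assumption 1 holds when $KN>2r+k$.

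Let $t\leq0$ and $b=\min t$. Since $y$ is regular, $Q\gtrsim e^{-2\nu b}$. By (7), all eigenvalues of $S$ are $\gtrsim e^{2\nu b}$. In both cases $ke_r\notin\mathcal A$, so the type I functional of weight $ke_r$ is a contrast. Its variance is $\asymp e^{2kt_r}\geq e^{2kb}$. Hence $|S|\gtrsim e^{2\nu b(d-1)+2kb}$, and
$$L\lesssim e^{(\nu-k)b}\leq\|\mu\|^{\nu-k}.$$
This is Assumption 2.

Finally, a translation and a dilation move the design set into $(0,1)^r$. They preserve $\mathcal F_p$ and only translate $t$ along $\mathbf 1$. ∎
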